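# Leaky integrate-and-fire neurons with input below the midpoint: the reset as a reflecting boundary and the colored-noise shift as a random delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, fast colored noise acts on a leaky integrate-and-fire neuron like white noise with raised threshold and reset. In examples this lowers the cutoff frequency. We ask whether color must slow the neuron, and how slow it can make it. For white noise and any time-dependent input that does not exceed the midpoint of reset and threshold, we remove the reset exactly. Starting from a uniform voltage distribution, the firing rate is proportional to the mean push of a wall on an Ornstein–Uhlenbeck process whose noise is switched on and off independently of the input. This gives the transfer function for white noise plus an independent stationary colored input, of any correlation time, that stays a fixed distance below the midpoint. Its normalized gain lies between that of the passive membrane and one. For Gaussian colored noise in the boundary-shift approximation, with mean input at most the midpoint, we prove that color acts as a random delay and lowers the normalized gain at every nonzero frequency. For every larger mean input the delay property fails at some noise amplitude. Within that approximation the membrane bound holds for all parameters.

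## I. Introduction

Schuecker, Diesmann and Helias [1, 2] extended the boundary-layer theory of [3, 4] to time-dependent input. To first order in $k=\sqrt{\tau_s/\tau}$ and at moderate frequencies, a leaky integrate-and-fire (LIF) neuron with synaptic time constant $\tau_s$ responds like a white-noise neuron whose threshold $\theta$ and reset $R$ are raised by $\sigma k\alpha/2$, where $\alpha=\sqrt2|\zeta(1/2)|$. Evaluating their formula, they saw that color reduces the cutoff frequency. We ask whether this is a law, and whether colored noise can make the neuron slower than its own membrane.

Our answers depend on the position of the input relative to the midpoint $m=(\theta+R)/2$. Section II maps the white-noise neuron with input at most $m$ exactly to a process without reset. Section III uses this map to treat white noise plus a stationary colored input bounded away from $m$, with no expansion in the correlation time. Section IV returns to the approximation of [1, 2]. There the boundary shift is a random delay at every noise amplitude if and only if the mean input is at most $m$. In neither setting can the cutoff fall below that of the membrane. There is no refractory period throughout.

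The closest earlier findings are numerical and concern white noise. The cutoff starts at the membrane value and grows with the firing rate [5]. The impulse response has a fixed sign in the examples of [6]. Complex eigenvalues of the Fokker–Planck operator are seen only above the midpoint [7]. At finite correlation time an exact transfer function is known for pure two-state noise [8].

## II. Removal of the reset

### A. Gated noise: a heuristic argument

Time is measured in units of $\tau$, so that $dV=(-V+\mu(t))\,dt+\sigma\,dW$ between spikes. Set

$$v=\sqrt2\,\frac{V-m}{\sigma},\qquad g=\frac{\theta-R}{\sqrt2\,\sigma},\qquad h(t)=\sqrt2\,\frac{m-\mu(t)}{\sigma}.$$

The threshold is then $g$ and the reset is $-g$. With the spike count $N$,

$$dv=-(v+h)\,dt+\sqrt2\,dW-2g\,dN.\tag{1}$$

Input at most $m$ means $h\ge0$. As in [9] we use the generating function $F=\langle e^{\xi v}\rangle$. With the firing rate $\nu$ it obeys

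$$\partial_tF=(-\xi\partial_\xi-h\xi+\xi^2)F-2g\nu\,\xi S(\xi),\qquad S(\xi)=\frac{\sinh g\xi}{g\xi}.$$

The function $S$ generates the uniform distribution between reset and threshold. Writing $F=S\tilde F$ gives

$$\partial_t\tilde F=\Big(-\xi\partial_\xi-h\xi+\xi^2-\frac{\xi S'}{S}\Big)\tilde F-2g\nu\,\xi.\tag{2}$$

The last term is that of a reflecting wall at the midpoint. The price is the term $\xi S'/S$. By the product formula for $\sinh$,

$$\frac{\xi S'(\xi)}{S(\xi)}=\int_0^\infty\big(1-e^{-\xi^2y/2}\big)\sum_{n\ge1}2\beta_ne^{-\beta_ny}\,dy,\qquad\beta_n=\frac{\pi^2n^2}{2g^2}.\tag{3}$$

This is the Laplace exponent, in the variable $\xi^2/2$, of an increasing pure-jump Lévy process $J$ with finite mean (see [10] for the related laws). We therefore try $\tilde F=\langle e^{\xi U-\xi^2Y/2}\rangle$ with

$$dY=-2\,(Y+1_{Y>0})\,dt+dJ,\qquad dU=-(U+h)\,dt+\sqrt2\,1_{Y=0}\,dW-dL.\tag{4}$$

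Here $L$ is the push of the wall that keeps $U\le0$, and $Y\ge0$ is a gate that admits the noise only when $Y=0$. The term $\xi^2$ in (2) comes from the noise while the gate is open and from the drift of $Y$ while it is closed. If $h\ge0$, the wall pushes only while the gate is open. We then recover (2) with $2g\nu\,dt=\langle dL\rangle$.

### B. Gated noise: a formal derivation

Let $h\ge0$ be measurable and locally bounded, and let $v(t_0)$ be uniform on $[-g,g]$. We regard the rate as the measure $\nu(dt)=\langle dN\rangle$. For $\xi>0$ define

$$u(t)=e^{2t}-e^{2t_0},\qquad c(t)=\int_{t_0}^te^{s}h(s)\,ds,\qquad w_\xi(t)=S(\xi e^t)\,e^{\xi c(t)-\xi^2u(t)/2}.$$

Between spikes, $X=e^tv+c$ is a Brownian motion in the clock $u$. At a spike it jumps from $c+ge^t$ to $c-ge^t$. Since $X$ is bounded above on bounded time intervals, Itô's formula gives

$$\big\langle e^{\xi X(t)-\xi^2u(t)/2}\big\rangle=S(\xi e^{t_0})-\xi\int_{t_0}^tw_\xi(s)\,2ge^s\,\nu(ds).\tag{5}$$

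In particular $\nu$ is locally finite.

We construct the gated process explicitly. Take the process $J$ of (3) and an independent standard Brownian motion $B$, and set

$$\begin{aligned}\eta(t)&=\int_{t_0}^te^{2s}\,dJ(s),&A(t)&=\sup_{t_0\le s\le t}\,[u(s)-\eta(s)],\\ Z(t)&=B(A(t))-c(t),&\Lambda(t)&=\max_{t_0\le s\le t}Z(s).\end{aligned}\tag{6}$$

The function $u-\eta$ jumps only downward, so $A$, $Z$ and $\Lambda$ are continuous. We define

$$U=e^{-t}(Z-\Lambda)\le0,\qquad Y=e^{-2t}(A+\eta-u)\ge0,\qquad dL=e^{-t}d\Lambda.$$

These definitions replace (4), which is not used below. Consider

$$\begin{aligned}\mathcal M(t)&=w_\xi(t)\,\exp\!\big(\xi e^tU-\tfrac12\xi^2e^{2t}Y\big)\\&=\Big[S(\xi e^t)e^{-\xi^2\eta/2}\Big]\Big[e^{\xi B(A)-\xi^2A/2}\Big]e^{-\xi\Lambda}.\end{aligned}\tag{7}$$

By (3), $\langle e^{-\xi^2(\eta(t)-\eta(s))/2}\rangle=S(\xi e^s)/S(\xi e^t)$. In the filtration of $J$ and $B(A)$, the first bracket is therefore a martingale of finite variation. The second is a continuous martingale. Their covariation vanishes, so $\mathcal M+\xi\int\mathcal M\,d\Lambda$ is a local martingale. It is a true martingale because

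$$0\le\mathcal M\le w_\xi,\qquad0\le\Lambda(t)\le\max_{[0,e^{2t}]}B.\tag{8}$$

We claim that $\mathcal M=w_\xi$ almost everywhere with respect to $d\Lambda$. Clearly $U=0$ on the support of $d\Lambda$. Suppose that $Y(t)>0$ at a continuity point of $\eta$. Then $A$ is constant near $t$. **Because $h\ge0$**, the function $Z$ is nonincreasing there, and so $\Lambda$ is constant near $t$. The jump times of $\eta$ are countable and carry no $d\Lambda$-mass. This proves the claim, and hence

$$\langle\mathcal M(t)\rangle=S(\xi e^{t_0})-\xi\int_{t_0}^tw_\xi(s)\,d\langle\Lambda(s)\rangle.\tag{9}$$

Equations (5) and (9) have the same form. Appendix A shows that each expresses the absence of mass above threshold, and that this condition determines the measure on the right. We obtain the reduction.

**Result 1.** *Let $h\ge0$ be measurable and locally bounded, and let the voltage at time $t_0$ be uniform between reset and threshold. Then for all $t\ge t_0$ and $\xi>0$,*

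$$2g\int_{t_0}^te^s\,\nu(ds)=\Big\langle\max_{t_0\le s\le t}\Big[B(A(s))-\int_{t_0}^se^{s'}h(s')\,ds'\Big]\Big\rangle,\tag{10}$$

*and $\langle e^{\xi v(t)}\rangle=S(\xi)\langle e^{\xi U(t)-\xi^2Y(t)/2}\rangle$. The process $B(A)$ does not depend on the input.*

Without leak the term $\xi S'/S$ is absent and no gate is needed. The split into a uniform and a reflected part is then the stochastic decomposition known from queues with vacations, and (7) is modeled on the martingales of that theory [11]. The uniform density between reset and threshold also appears, in a different role, in the analysis of inhibitory networks in [12]. We know of no earlier use of a gate to absorb the leak.

### C. Removal of the transient

From now on the rate means its limit for $t_0\to-\infty$. Assume $\int_{-\infty}^0e^sh\,ds<\infty$. Then (6) makes sense with $t_0=-\infty$ and $Z(-\infty)=0$. For fixed $J$ and $B$, the four processes in (6) converge uniformly on half-lines $(-\infty,t]$ when they are extended by zero before $t_0$. By (8) the limit of the rate exists and is given by (10).

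If $h$ is bounded, $w_\xi(t)$ decays doubly exponentially as $t\to\infty$. We integrate (9) by parts and use $\langle\Lambda(t)\rangle\le e^t$ to pass to the limit at both ends. This gives

$$1=-\xi\int_{-\infty}^\infty w_\xi'(t)\,\langle\Lambda(t)\rangle\,dt=2g\int_{-\infty}^\infty\xi e^t\,w_\xi(t)\,\nu(dt),\qquad\xi>0.\tag{11}$$

## III. Colored input of arbitrary correlation time

Now let $h$ be random. In this section we assume:

**(H)** The process $h$ is stationary, measurable and independent of $W$. It has finite mean and locally bounded paths, and $h\ge h_0$ for some constant $h_0>0$.

One example is a constant drive below $m$ together with exponentially filtered inhibitory spike trains, which may be any stationary point processes of finite rate. Others are two-state noise and oscillations with random phase that stay a fixed distance below $m$. We apply Result 1 conditionally on $h$ and include $h$ in all averages.

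### A. Stationary firing rate

Shift $J$ and $h$ in time by $s$, and replace $B$ by $e^{-s}B(e^{2s}\,\cdot)$. This preserves their joint law and turns $Z(t)$ into $e^{-s}Z(t+s)$. Hence the closed set of contacts with the wall,

$$\mathcal C=\{t:Z(t)=\Lambda(t)\},$$

is stationary, and the rate is the constant $\nu_0=\langle\Lambda(0)\rangle/2g$.

As a maximum of affine functionals, $\Lambda(0)$ is convex in the path $h$. By Jensen's inequality, replacing $h$ by an average of its time shifts that again satisfies (H) cannot raise $\nu_0$. Lengthening an exponential synapse at fixed charge is such an average. In the first example, with a common time constant $\tau_s$, the rate is therefore nonincreasing in $\tau_s$ for all $\tau_s>0$.

### B. Transfer function

For fixed $t$, the maximum of $Z$ on $[-\infty,t]$ is almost surely attained only once. To see this, condition on $J$ and $h$ and suppose that $s_1<s_2$ are both maximizers. Since $c$ increases strictly, $A(s_1)<A(s_2)$. There are then rationals $s_1<q_1<q_2<s_2$ with $A(q_1)<A(q_2)$. The difference of the maxima over $[q_2,t]$ and $[-\infty,q_1]$ contains the independent nondegenerate Gaussian summand $B(A(q_2))-B(A(q_1))$. It therefore vanishes with probability zero.

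Write the maximizer as $t-T$. Then $T\in[0,\infty]$ is the time since the last contact, and its law does not depend on $t$. It is finite with positive probability. Indeed, $\langle e^{-\xi^2\eta(0)/2}\rangle=1/S(\xi)$ decays more slowly than $e^{-\xi^2/2}$. So $\eta(0)<1$ has positive probability, and hence so do $A(0)>0$ and $Z(0)>0$.

We modulate the input by $h\to h-\epsilon\cos\omega t$ with $|\epsilon|<h_0$. This adds $\epsilon\,\mathrm{Re}[e^{(1+i\omega)s}/(1+i\omega)]$ to $Z(s)$. The derivative of a uniquely attained maximum is the perturbation evaluated at the maximizer. The difference quotients are bounded by $e^t$, so

$$\partial_\epsilon\langle\Lambda(t)\rangle\big|_{\epsilon=0}=\mathrm{Re}\Big[\frac{e^{(1+i\omega)t}}{1+i\omega}\big\langle e^{-(1+i\omega)T}\big\rangle\Big],$$

where $T=\infty$ contributes zero. By (10) the rate is $\nu_0+\epsilon\,\mathrm{Re}[\chi(i\omega)e^{i\omega t}]+o(\epsilon)$, in the sense of mean spike counts in bounded intervals, with

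$$\chi(p)=\frac1{2g}\big\langle e^{-(1+p)T}\big\rangle.\tag{12}$$

Next we use the classical argument for waiting times of stationary point processes. By stationarity, $P(t<T\le t+s)$ is the probability that $\mathcal C$ meets $[-s,0)$ and misses $[0,t]$. This is nonincreasing in $t$. On $(0,\infty)$ the variable $T$ therefore has a nonincreasing density $f$. Writing $f(t)=-\int_t^\infty df$ in (12) and exchanging the integrals gives

$$(1+p)\chi(p)=\chi(0)+\frac{P(T=0)}{2g}\,p+\frac1{2g}\int_0^\infty(1-e^{-pt})\,e^{-t}\,(-df(t)).\tag{13}$$

For $p=i\omega$ the real part of (13) is at least $\chi(0)>0$, while (12) gives $|\chi(i\omega)|\le\chi(0)$. Monotonicity of $f$ also gives $\int_t^\infty e^{-s}f(s)\,ds\le e^{-t}\,2g\chi(0)$. We collect these facts for the normalized transfer function $\bar n(p)=\chi(p)/\chi(0)$.

**Result 2.** *For white noise plus a colored input satisfying (H), the transfer function is (12), and $T$ has a nonincreasing density on $(0,\infty)$. At every frequency,*

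$$\frac1{\sqrt{1+\omega^2}}\le|\bar n(i\omega)|\le1.\tag{14}$$

*The normalized linear step response is nondecreasing and is at least $1-e^{-t}$.*

No such colored input, however slow or narrow-band, can push the gain above its zero-frequency value or make the neuron slower than its membrane.

## IV. Example: the colored-noise boundary shift

### A. White noise transfer function

Let $h$ be constant. In the notation of [1], $x_\theta=h+g$ and $x_R=h-g$. For real $h$ and $\mathrm{Re}\,p>-1$ define

$$M_h(p)=\int_0^\infty y^{p-1}e^{-y^2/2}\big(e^{x_\theta y}-e^{x_Ry}\big)\,dy,\qquad r_h(p)=\frac{M_h(p+1)}{M_h(p)}.$$

We drop the index when $h$ is fixed. Two elementary properties hold for every real $h$.

(i) *$M(p+j)$ cannot vanish for all $j=0,1,2,\dots$* Otherwise all moments of the integrand would vanish, and so would its Fourier transform, which is entire.

(ii) *For real $p$, the function $r$ is increasing, unbounded and $O(\sqrt p)$ as $p\to\infty$.* It increases because $M$ is log-convex. The integrand equals $2g\,y^pS(y)e^{hy-y^2/2}$, and $0\le S'/S\le g$. Integration by parts therefore gives

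$$r(p)\,[r(p+1)-x_\theta]\le p+1\le r(p)\,[r(p+1)-h],$$

which implies the other two statements.

Now take $h>0$ and substitute $y=\xi e^t$ in (11). This gives Siegert's rate $\nu_0=1/M(0)$ [13]. Next apply the modulation of Section III B and differentiate (11) in $\epsilon$, which the first form of (11) justifies. With $p=i\omega$ we find

$$\mathrm{Re}\Big[\xi^{-p}\Big(\chi(p)M(p)-\frac{\nu_0M(p+1)}{1+p}\Big)\Big]=0\qquad\text{for all }\xi>0.$$

The inner bracket thus vanishes on the imaginary axis, and by analyticity for $\mathrm{Re}\,p>-1$. A zero of $M$ in this half-plane would propagate to $p+1,p+2,\dots$, contradicting (i). Hence

$$\bar n_h(p)=\frac{r_h(p)}{(1+p)\,r_h(0)}.\tag{15}$$

This is the known transfer function [14], and we use it for all real $h$. To match the notation of [1], introduce the parabolic cylinder function [15, Eq. 12.5.1]

$$\phi_q(x)=e^{x^2/4}D_{-q}(-x)=\frac1{\Gamma(q)}\int_0^\infty y^{q-1}e^{xy-y^2/2}\,dy.$$

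It is entire in $q$, and the integral holds for $\mathrm{Re}\,q>0$. The function $\Phi_\omega$ of [1] is $\phi_{i\omega}$, and $r(i\omega)=\Phi_\omega'|_{x_\theta}^{x_R}\big/\Phi_\omega|_{x_\theta}^{x_R}$.

What the reduction adds to (15) is the representation (13). It says that $r_h$ is a Bernstein function, that is, a nonnegative function with completely monotone derivative. By (ii) the linear term vanishes, so

$$r_h(p)=r_h(0)+\int_0^\infty(1-e^{-pt})\,\Pi_h(dt),\qquad\Pi_h\ge0.\tag{16}$$

Since $r_h$ is unbounded, $\Pi_h$ has infinite mass in every interval $(0,t)$.

These statements extend to $h=0$. Pointwise limits of Bernstein functions are Bernstein functions [16], and $M_0$ has no zeros in $\mathrm{Re}\,p>-1$ by Hurwitz's theorem. By (12) and the continuity theorem, $\bar n_h$ is the Laplace transform of a probability distribution for every $h\ge0$.

### B. Colored noise transfer function

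In the approximation of [1, 2], Gaussian colored noise replaces $h$ by $h+\delta$ with $\delta=\alpha k/\sqrt2$. We take this prescription as given, and the rest of this section concerns the transfer function that it defines.

Differentiation in $h$ raises the argument by one, $\partial_hM_h(p)=M_h(p+1)$. With (16) it follows that

$$\partial_h\log r_h(p)=r_h(p+1)-r_h(p)=\int_0^\infty e^{-pt}(1-e^{-t})\,\Pi_h(dt).\tag{17}$$

We subtract the value at $p=0$ and integrate over the shift:

$$\frac{\bar n_{h+\delta}(p)}{\bar n_h(p)}=\exp\Big[-\int_0^\infty(1-e^{-pt})\,\Omega(dt)\Big],\qquad\Omega(dt)=(1-e^{-t})\int_h^{h+\delta}\Pi_{h'}(dt)\,dh'.$$

By (17) the positive measure $\Omega$ has finite mass $\log[r_{h+\delta}(0)/r_h(0)]$. The right side is therefore the Laplace transform of a compound Poisson variable. At $p=i\omega$ its modulus is $\exp[-\int(1-\cos\omega t)\,\Omega(dt)]$. This is less than one for $\omega\ne0$, because $\Omega$ charges every interval $(0,t)$.

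The cutoff is the smallest frequency with $|\bar n|=1/\sqrt2$. It is finite because (16) gives $r_h(i\omega)=o(\omega)$. We have proved the following.

**Result 3.** *Let the mean input be at most the midpoint. For every $\sigma>0$ and every shift $\delta>0$ there is a compound Poisson delay $D\ge0$ with*

$$\bar n_{h+\delta}(p)=\bar n_h(p)\,\big\langle e^{-pD}\big\rangle,\qquad\mathrm{Re}\,p\ge0.\tag{18}$$

*The shift strictly lowers the normalized gain at every nonzero frequency, and it strictly lowers the cutoff. It does not raise the normalized step response at any time.*

The linearized formula of [1] also describes a delay. It multiplies the white-noise transfer function by $1+\delta'[r(p+1)-r(p)]$, where $\delta'$ is $\delta$ times the ratio of the white-noise to the colored-noise rate. For $h\ge0$ and $\delta'>0$, Eq. (17) shows that this factor is the Laplace transform of a finite positive measure.

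### C. Input above the midpoint

Fix $\theta$, $R$ and $\mu>m$, so that $h<0$, and let $\sigma$ vary. Suppose that for every $\sigma$ the relation (18) holds along a sequence $\delta\downarrow0$, each time with some $D\ge0$. We derive a contradiction. Appendix B shows that under this supposition $r'$ is the Laplace transform of a positive measure.

We continue $r$ to the whole plane by

$$\Delta(p)=\frac{M(p)}{\Gamma(p+1)}=\int_{x_R}^{x_\theta}\phi_{p+1}(x)\,dx,\qquad r(p)=(1+p)\frac{\Delta(p+1)}{\Delta(p)}.\tag{19}$$

The two lowest states of the harmonic oscillator, $\phi_0=1$ and $\phi_{-1}=-x$, give

$$\Delta(-1)=2g,\qquad\Delta(-2)=2g|h|>0.\tag{20}$$

Let $p_*(\sigma)$ be the largest real zero of $\Delta$, or $-\infty$ if there is none. Then $p_*<-1$ and $p_*\ne-2$.

By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [17, Ch. II, §5]. The integral for $r'$ therefore converges for $\mathrm{Re}\,p>p_*$. So $r$ has no poles in this half-plane and is concave on $(p_*,\infty)$. By (19), a zero of $\Delta$ in the half-plane would propagate to $p+1,p+2,\dots$, contradicting (i). Thus no complex zero lies to the right of $p_*$.

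By Hurwitz's theorem the set $\{\sigma:p_*>-2\}$ is consequently open. Its complement is the set where $\Delta>0$ on $[-2,-1]$, which is open as well.

The complement contains all large $\sigma$. Indeed, as $\sigma\to\infty$,

$$\frac{\Delta(p)}{2g}\to\phi_{p+1}(0)=\frac{\sqrt\pi\,2^{-(p+1)/2}}{\Gamma(1+p/2)}$$

locally uniformly, together with its derivative. The limit is positive on $(-2,-1]$ and has positive slope at $-2$, and $\Delta(-2)>0$ by (20). Since $(0,\infty)$ is connected, $p_*<-2$ for every $\sigma$.

Concavity and $r(-1)=0$ now imply that $r(p)/(1+p)=\Delta(p+1)/\Delta(p)$ is nonincreasing on $[-2,-1]$. Comparing its end values with the help of (20), we obtain

$$M(0)\le\frac{2g}{|h|}=\frac{\theta-R}{\mu-m}\qquad\text{for all }\sigma.$$

On the other hand, rescaling the integration variable gives

$$M(0)=\int_0^\infty e^{-\sigma^2y^2/4}\,e^{-(\mu-m)y}\,\frac{2\sinh[(\theta-R)y/2]}{y}\,dy.$$

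Since $\sinh x>x$ for $x>0$, the monotone limit of this integral as $\sigma\downarrow0$ exceeds $(\theta-R)/(\mu-m)$. This is the contradiction.

**Result 4.** *For every mean input above the midpoint there is a $\sigma>0$ such that, for all sufficiently small $\delta>0$, no random variable $D\ge0$ satisfies (18).*

### D. Membrane bound for all parameters

The lower bound in (14) survives for all real $h$. Let $T_{xy}$ be the first-passage time of the process $dx=-x\,dt+\sqrt2\,dW$ from $x$ to $y>x$. For $\mathrm{Re}\,q>0$ one has $\phi_q(x)=\phi_q(y)\langle e^{-qT_{xy}}\rangle$ [13]. Hence $\kappa=|\phi_{1+i\omega}|/\phi_1$ is positive and nondecreasing in $x$. With all integrals taken over $[x_R,x_\theta]$,

$$|r(i\omega)|=\frac{|\int\phi_{1+i\omega}'|}{|\int\phi_{1+i\omega}|}\ge\frac{\int(\kappa\phi_1)'}{\int\kappa\phi_1}\ge\frac{\int\kappa\phi_1'}{\int\kappa\phi_1}\ge\frac{\int\phi_1'}{\int\phi_1}=r(0).$$

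The first inequality is the triangle inequality, applied to the numerator and to the denominator. The last is Chebyshev's inequality for the weight $\phi_1$. It applies because $\phi_1$ is log-convex, so that $\phi_1'/\phi_1$ increases together with $\kappa$. Finally, Laplace's method gives $r_h(p)/h\to1$ as $h\to\infty$.

**Result 5.** *For every mean input, noise amplitude and shift, the transfer function of the boundary-shift approximation satisfies $|\bar n_{h+\delta}(i\omega)|\ge(1+\omega^2)^{-1/2}$. Equality is approached as $h+\delta\to\infty$.*

## V. Discussion

For mean input up to the midpoint, the lower cutoff observed in [1, 2] is a general property of the shifted transfer function. The wall pushes on a stationary random set of times, so the time since the last push has a nonincreasing density. Equation (17) converts this monotonicity into a delay. Positivity of the impulse response alone would not give the sign of $\Pi_h$.

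The working point $\mu=16.42$ mV, $R=15$ mV, $\theta=20$ mV of [2] lies in this regime. The resonant example in [1] lies above the midpoint, where only the lower bound of Result 5 is guaranteed. Result 4 shows that the delay property cannot be extended to any such mean input for all noise amplitudes. Whether the cutoff alone still decreases there is left open.

The two treatments of color have different scope. Result 2 is exact at every correlation time. It requires a white component and a colored input bounded above, which excludes Gaussian colored noise. Results 3 to 5 are exact statements about the first-order formula for Gaussian colored noise. That formula describes the two-dimensional system only for small $k$ and moderate frequencies, and it misses the finite high-frequency gain [18].

Result 1 is not restricted to weak or periodic stimuli. It expresses the membrane-filtered firing rate as the mean of a maximum of affine functionals of the input. Methods for queues and reflected processes thereby become available for the nonlinear response of the LIF neuron below the midpoint.

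## Appendix A: Uniqueness of the rate

Let $\tilde\nu(ds)=e^{-s}d\langle\Lambda\rangle/2g$ and $\Theta_\pm(s)=c(s)\pm ge^s$. Write $\gamma_a$ for the centered Gaussian law of variance $a$, and $\rho_0$ for the uniform law on $[-ge^{t_0},ge^{t_0}]$. For $\lambda=\nu$ or $\lambda=\tilde\nu$ define the finite signed measure

$$\rho_t=\rho_0*\gamma_{u(t)}+\int_{t_0}^t\big(\delta_{\Theta_-(s)}-\delta_{\Theta_+(s)}\big)*\gamma_{u(t)-u(s)}\,\lambda(ds).$$

We first show that $\rho_t$ has no mass above $\Theta_+(t)$. The function

$$H(\xi)=\int e^{\xi(x-\Theta_+(t))}\rho_t(dx)$$

is entire of order at most two and is bounded on the imaginary axis. For $\xi>0$, Eqs. (5), (7) and (9) give

$$H(\xi)=\big\langle e^{\xi e^t(v-g)}\big\rangle\quad\text{or}\quad H(\xi)=e^{-g\xi e^t}S(\xi e^t)\big\langle e^{\xi e^tU-\xi^2e^{2t}Y/2}\big\rangle,$$

respectively. Both expressions are analytic and bounded by one in $|\arg\xi|<\pi/4$, so the same holds for $H$.

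The sectors $\pi/8\le|\arg\xi|\le\pi/2$ have opening $3\pi/8<\pi/2$. By the Phragmén–Lindelöf principle, $H$ is therefore bounded in the right half-plane. Then $H(\xi)/(1+\xi)$ belongs to the Hardy space $H^2$. The Paley–Wiener theorem gives $\int_x^\infty e^{x-y}\rho_t(dy)=0$ for almost all $x>\Theta_+(t)$. Hence $\rho_t$ vanishes on $(\Theta_+(t),\infty)$.

Subtracting the two cases yields an equation of Fortet's type [19],

$$\int_{[t_0,t)}K(t,s)\,(\nu-\tilde\nu)(ds)=0.$$

With the standard Gaussian tail function $Q$, the kernel is

$$K(t,s)=Q\Big(\frac{\Theta_+(t)-\Theta_+(s)}{\sqrt{u(t)-u(s)}}\Big)-Q\Big(\frac{\Theta_+(t)-\Theta_-(s)}{\sqrt{u(t)-u(s)}}\Big).$$

On bounded time intervals $\Theta_\pm$ are Lipschitz, and $\Theta_+(t)-\Theta_-(s)\ge2ge^{t_0}$. Therefore $K(t,s)\to1/2$ as $s\uparrow t$, and $|\partial_sK|\le C(t-s)^{-1/2}$. For $q(t)=(\nu-\tilde\nu)([t_0,t))$, integration by parts gives

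$$|q(t)|=2\Big|\int_{t_0}^t\partial_sK(t,s)\,q(s)\,ds\Big|\le2C\int_{t_0}^t\frac{|q(s)|}{\sqrt{t-s}}\,ds.$$

One iteration gives $|q(t)|\le4\pi C^2\int_{t_0}^t|q|\,ds$, so $q=0$ by Gronwall's lemma. Thus $\nu=\tilde\nu$, which is (10). The left sides of (5) and (9) then agree, which is the second statement of Result 1.

## Appendix B: Consequence of a delay

Suppose that (18) holds along a sequence $\delta\downarrow0$. The Bernstein functions $(1-\langle e^{-pD}\rangle)/\delta$ then converge for $p>0$ to

$$-\partial_h\log\bar n_h(p)=r(p)-r(p+1)-r(0)+r(1).$$

The limit is a Bernstein function, so $r'(p)-r'(p+1)$ is completely monotone. The telescoping sums $r'(p)-r'(p+j)$ are completely monotone as well. They increase with $j$ and are bounded by $r'(p)$, since $r'\ge0$.

Their limit is completely monotone [16] and has the form $r'-\psi$, where $\psi\ge0$ is continuous and has period one. Since $r'\ge\psi$ and $r=O(\sqrt p)$ by (ii), $\psi$ vanishes. Hence $r'$ is completely monotone, and by Bernstein's theorem it is the Laplace transform of a positive measure.

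## References

1. J. Schuecker, M. Diesmann and M. Helias, *Reduction of colored noise in excitable systems to white noise and dynamic boundary conditions*, arXiv:1410.8799.
2. J. Schuecker, M. Diesmann and M. Helias, Phys. Rev. E **92**, 052119 (2015), arXiv:1411.0432.
3. M. M. Kłosek and P. S. Hagan, J. Math. Phys. **39**, 931 (1998).
4. N. Fourcaud and N. Brunel, Neural Comput. **14**, 2057 (2002).
5. J. Pressley and T. W. Troyer, Neural Comput. **23**, 1234 (2011).
6. M. J. Cáceres, J. A. Cañizo and A. Ramos-Lora, arXiv:2401.13534.
7. L. Falorsi, G. V. Vinci and M. Mattia, arXiv:2607.20699.
8. F. Droste and B. Lindner, Phys. Rev. E **95**, 012411 (2017).
9. M. J. E. Richardson and R. Swarbrick, Phys. Rev. Lett. **105**, 178102 (2010).
10. P. Biane, J. Pitman and M. Yor, Bull. Amer. Math. Soc. **38**, 435 (2001).
11. O. Kella and W. Whitt, Ann. Appl. Probab. **1**, 104 (1991); J. Appl. Probab. **29**, 396 (1992).
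12. D. Bhattacharya, arXiv:2612.15302.
13. A. J. F. Siegert, Phys. Rev. **81**, 617 (1951).
14. N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999); B. Lindner and L. Schimansky-Geier, Phys. Rev. Lett. **86**, 2934 (2001).
15. NIST Digital Library of Mathematical Functions, Chapter 12.
16. R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012), Chapters 1 and 3.
17. D. V. Widder, *The Laplace Transform* (Princeton University Press, 1941).
18. N. Brunel, F. S. Chance, N. Fourcaud and L. F. Abbott, Phys. Rev. Lett. **86**, 2186 (2001).
19. R. Fortet, J. Math. Pures Appl. **22**, 177 (1943).
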